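# Images with a DC Alignment Objective: Characterization and Explicit Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**—The distance from an image to the transformation manifold of a pattern can be computed globally once the alignment objective is written as a difference of convex functions (DC). Such a decomposition is known when the pattern is a finite sum of smooth atoms and the transformation is a similarity. We ask for which reference images the DC property survives when the expansion is not truncated, and we answer this question completely for cartoon images, which include all binary and quantized images, in every dimension. If the edges of the image lie on finitely many graphs of DC functions, then the objective is DC for every pattern of bounded variation, under affine, projective, and nonrigid transformations alike. The decomposition is explicit, and its size is bounded by a multiple of the total variation of the pattern. In all other cases, a generic absolutely summable expansion in Gaussian atoms yields an objective that is nowhere DC, already under translations. In the plane, the condition says that finitely many arcs of finite total curvature cover the edges.

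**Index Terms**—Pattern alignment, transformation manifolds, DC functions, bounded variation.

## 1 Introduction

Two observations of the same object usually differ by a geometric transformation, and they have to be aligned before they are compared. Alignment amounts to finding the point of the transformation manifold of a pattern $s$ that is closest to a reference image $p$. This problem is not convex. Kokiopoulou and Frossard [1] made it accessible to global solvers. They replace $s$ by a sum of $K$ smooth atoms, discard the residual, and write the resulting objective as a *difference of convex functions* (DC) of the similarity parameters.

For fixed $K$, the correlation is smooth, so that some DC decomposition must exist, and the contribution of [1] is to construct one. This does not tell us whether the alignment problem itself is DC, or only its smooth approximations. Every continuous function is a locally uniform limit of DC functions, and the convex parts may grow without bound as finer atoms are added. There is reason for doubt, since the transformation manifold of an image with sharp edges is not even differentiable [2].

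In this paper, we show that the answer is decided by the edges of the reference image. For a cartoon image, *the objective is DC for all patterns of bounded variation if and only if the edges lie on finitely many DC hypersurfaces*. When they do, the decomposition needs no expansion of the pattern, and both images may be discontinuous. It also holds for the affine and nonrigid models that [1, Section 7.4] leaves for future work. The main tool is a convexity inequality for integrals of nonlinear functions of a gradient (Lemma 2).

We discuss earlier work in Section 2 and describe the image and transformation models in Section 3. Section 4 states the main theorem. We construct the decomposition in Section 5 and prove the converse in Section 6. Section 7 draws the consequences for global optimization, and Section 8 examines the limits of the result.

## 2 Related Work

The DC approach of [1] has been carried over to alignment from random projections [3] and to the learning of transformation manifolds [4], again with finite expansions in smooth atoms. Lian et al. [5] recently used DC bounds to register finite point sets. For templates of bounded total variation, Korman et al. [6] obtain an additive error $\epsilon$ by searching a net of order $\epsilon^{-6}$ planar affine maps. To our knowledge, no earlier work gives a necessary condition on an image for its alignment objective to be DC.

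For binary $p$, the objective is the integral of $s$ over a moving set. Prékopa's theorem [7] shows that such an integral is log-concave when the weight is log-concave and the sets are sections of a convex set. For sets given by differentiable inequalities, van Ackooij et al. [8] provide conditions under which the integral has a Lipschitz gradient, and hence is DC. Our sets are neither convex nor smooth, and the integral generally has kinks.

The calculus of DC functions is due to Hartman [9] and to Veselý and Zajíček [10]. Zajíček [11] proved that the singular set of a convex function is covered by countably many DC hypersurfaces. Finite versions of this covering give necessary conditions for a set to be weakly DC [12] or to have a DC distance function [13], and the last step of our Lemma 4 is this covering argument. The divergence structure of Hessian minors, which lies behind Lemma 1, is classical [14]. Pokorný and Rataj [15] used such minors to define curvature measures for sets with DC boundary.

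Finally, the exponent $d/2$ in Section 7 comes from Dudley's polyhedral approximation of convex bodies [16]. Pirani [17] gives bounds of the same type for the number of cutting-plane iterations in DC programming. We claim no novelty for the exponent. What is new is that it applies to images with edges.

## 3 Images and Their Transformation Manifolds

### 3.1 Patterns and Reference Images

We work in $\mathbb R^n$, $n\ge2$, and we use integrals where [1] uses sums over pixels. A *pattern* is a function $s\in BV(\mathbb R^n)$, that is, an integrable function whose distributional gradient $Ds$ is a finite measure [18]. Its total variation is $\mathrm{TV}(s)=|Ds|(\mathbb R^n)$.

Let $\phi(x)=e^{-|x|^2}$ and $\phi_k(x)=2^{k(n-1)}\phi(2^kx)$ for $k\geq 0$. These atoms all have the same total variation. Hence the untruncated expansions

$$s_\xi(x)=\sum_{k\ge0,\ b\in\mathbb Q^n}\xi_{k,b}\,\phi_k(x-b),\qquad \xi\in\ell^1, \tag{1}$$

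are patterns. In the plane, the atoms also have the same $L^2$ norm, as in [1], and $\xi\in\ell^1$ is the usual condition under which orthogonal matching pursuit converges at the rate $K^{-1/2}$ [19].

A *cartoon* is a function with bounded support of the form

$$p=\sum_{j=1}^m a_j\,1_{E_j}. \tag{2}$$

Here the *regions* $E_j$ form a Borel partition of $\mathbb R^n$, and the shadings $a_j$ are DC (for instance $C^2$) on $\mathbb R^n$. We also require a contrast $c>0$ such that $|p(y)-p(y')|\ge c$ whenever $y,y'$ lie in different regions and $|y-y'|<c$. No regularity of the regions is assumed. Thus every Borel function with bounded support and finitely many values is a cartoon.

The *edge set* of a Borel set $E$ consists of the points that have no neighborhood on which $1_E$ is almost everywhere (a.e.) constant. The edge set $J(p)$ of a cartoon is the union of the edge sets of its regions. It lies in the support of $p$, because of the contrast condition.

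A *DC hypersurface* is a set $\{w+u(w)v: w\in v^\perp\}$, where $v$ is a unit vector and $u$ is DC on $v^\perp$. We say that $p$ *has DC edges* if $J(p)$ is covered by finitely many DC hypersurfaces. Finite unions, intersections, and differences of convex bodies and bounded $C^2$ domains have this property. Cusps and infinitely many connected components are allowed. In the plane, the property means that $J(p)$ is covered by finitely many arcs of finite total curvature.

### 3.2 Transformations

Let $V\subset\mathbb R^d$ and $\Omega\subset\mathbb R^n$ be open and convex. A *DC family of transformations* consists of a map $\Phi:V\times\Omega\to\mathbb R^n$ with DC components and a DC gain $\mu:V\to(0,\infty)$. We require that on each compact subset of $V\times\Omega$ there is $\sigma>0$ with

$$|\Phi(\eta,x)-\Phi(\eta,x')|\ge\sigma|x-x'|. \tag{3}$$

Every $C^2$ family of diffeomorphisms qualifies. This includes affine maps, projective maps on windows that avoid their poles, and smooth nonrigid warps. We write $p_\eta(x)=\mu(\eta)\,p(\Phi(\eta,x))$.

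## 4 Problem Formulation

For a pattern $s$ with compact support in $\Omega$, the *alignment objective* is

$$f(\eta)=\int s(x)\,p_\eta(x)\,dx. \tag{4}$$

Take $n=2$, $\eta=(\beta,\alpha,\theta)$, $\Phi(\eta,x)=\beta+\alpha R_\theta x$, and $\mu=\alpha$, where $R_\theta$ is a rotation. Then $f(\eta)=\langle U(\eta)s,p\rangle$ for the unitary action $U$ of the similarity group, and $|f|$ is the objective of [1]. Note that $|f|$ is DC whenever $f$ is. For similarities, the support condition on $s$ can be dropped. Indeed, while $\eta$ stays in a compact set, multiplying $s$ by a large smooth cutoff does not change $f$.

Following [10], we say that $h$ *controls* $f$ on a convex set if $h+f$ and $h-f$ are both convex there. Then $h$ is convex and $f=(h+f)-h$ is DC. Conversely, a difference of two convex functions is controlled by their sum. We measure the size of a decomposition on a compact convex set $X$ by

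$$[f]_X=\inf\{\mathrm{Lip}(h): h\text{ controls }f\text{ on }X\}\in[0,\infty].$$

**Theorem 1.** *For a cartoon $p$, the following statements are equivalent.*

1. *The image $p$ has DC edges.*
2. *For every DC family of transformations and every pattern $s$ with compact support in $\Omega$, the objective (4) is DC on $V$.*
3. *For every $\xi\in\ell^1$, the translation objective $f_\xi(\beta)=\int s_\xi(x)p(x+\beta)\,dx$ is DC on at least one ball.*

*If they hold, then for every compact convex $X\subset V$ and compact $W\subset\Omega$ there is a constant $C=C(p,\Phi,\mu,X,W)$ such that*

$$[f]_X\le C\,\mathrm{TV}(s)\quad\text{for all patterns $s$ supported in }W. \tag{5}$$

*If they fail, then $f_\xi$ is DC on no ball, for all $\xi$ outside a meager subset of $\ell^1$.*

Consider in particular the setting of [1], with unit-norm atoms of bounded aspect ratio and a reference with DC edges. Then (5) bounds the decomposition by a constant times the $\ell^1$ norm of the coefficients, whatever the number and the widths of the atoms.

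The proof has two parts. To pass from 1 to 2, we write the indicator of a moving region as a smooth function of the *gradient* of a DC function, and we show that integrals of such expressions are DC. The implication from 2 to 3 follows from the cutoff remark above. To pass from 3 to 1, we probe $p$ with ever narrower atoms. A subsequence of their control functions converges to a convex function that has a crease along every edge.

## 5 DC Decomposition

### 5.1 Properties of DC Functions

We use the following facts; see [9] and [12, Lemma 2.2].

**Proposition 1.** *On open convex sets, $C^2$ functions are DC, locally DC functions are DC, and DC functions are locally Lipschitz. Compositions of DC maps are DC. In particular, sums, products, minima, and absolute values of DC functions are DC, as are reciprocals of positive ones.*

The quantity $[\cdot]_X$ is a seminorm that may be infinite. By the Arzelà–Ascoli theorem, the infimum is attained when it is finite, and $[\cdot]_X$ is lower semicontinuous under uniform convergence.

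If $g$ controls a smooth function $u$ on an interval, then the right derivatives of $g\pm u$ are nondecreasing. At interior points $\tau<\tau'$, this gives

$$|u'(\tau')-u'(\tau)|\le g'_+(\tau')-g'_+(\tau). \tag{6}$$

### 5.2 DC Decomposition of Integrals over Moving Regions

For functions of $(t,x)$ or $(\eta,x)$, the symbols $\nabla$, $\nabla^2$, and $\operatorname{div}$ refer to $x$. Dots denote derivatives in the scalar $t$, and $\|\cdot\|$ is the operator norm. For smooth $\rho(t,x)$, define the symmetric matrix

$$\mathsf M(\rho)=\ddot\rho\,\nabla^2\rho-\nabla\dot\rho\,(\nabla\dot\rho)^\top .$$

**Lemma 1.** *Let $\rho$ and $G$ be smooth on an open convex subset of $\mathbb R\times\mathbb R^n$, and let $G$ control $\rho$.*

1. *For every $\chi\in C^2(\mathbb R^n)$, with gradient $\chi'$ and Hessian $\chi''$,*
$$\partial_t^2\,\chi(\nabla\rho)=\operatorname{div}\big(\ddot\rho\,\chi'(\nabla\rho)\big)-\operatorname{tr}\big(\chi''(\nabla\rho)\,\mathsf M(\rho)\big). \tag{7}$$
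2. *For every symmetric matrix $S$, we have $|\operatorname{tr}(S\,\mathsf M(\rho))|\le\|S\|\operatorname{tr}\mathsf M(G)$.*

**Proof.**

1. The left side of (7) equals $\chi'\cdot\nabla\ddot\rho+(\nabla\dot\rho)^\top\chi''\,\nabla\dot\rho$. The divergence equals $\chi'\cdot\nabla\ddot\rho+\ddot\rho\operatorname{tr}(\chi''\nabla^2\rho)$. Subtracting gives the identity.

2. For $v\in\mathbb R^n$, let $A$ and $B$ be the $2\times2$ Hessians of $(t,\tau)\mapsto\rho(t,x+\tau v)$ and $(t,\tau)\mapsto G(t,x+\tau v)$ at $\tau=0$. Then
$$v^\top\mathsf M(\rho)v=\det A,\qquad v^\top\mathsf M(G)v=\det B,\qquad -B\preceq A\preceq B.$$
If $B\succ0$, the eigenvalues of $B^{-1/2}AB^{-1/2}$ lie in $[-1,1]$, so that $|\det A|\le\det B$. Replacing $B$ by $B+\epsilon I$ extends this to singular $B$. Now let $v_i$ be an orthonormal eigenbasis of $S$, with eigenvalues $\lambda_i$. Then
$$\Big|\sum_i\lambda_i\,v_i^\top\mathsf M(\rho)v_i\Big|\le\|S\|\sum_i v_i^\top\mathsf M(G)v_i .\qquad\square$$

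The term $\operatorname{tr}\mathsf M(G)$ is quadratic in second derivatives, and we have no pointwise bound for it. However, it is exactly the term that (7) produces for $\frac12|\nabla G|^2$. This lets us absorb it in the control function.

**Lemma 2.** *Let $G$ control $\rho$ on $V\times\Omega$, and let $G(\eta,\cdot)$ be $L$-Lipschitz for every $\eta$. Let $\chi\in C^2(\mathbb R^n)$ satisfy $|\chi'|\le\kappa_1$ and $\|\chi''\|\le\kappa_2$. For every pattern $s$ with compact support in $\Omega$, the function*

$$F(\eta)=\int\chi(\nabla\rho(\eta,x))\,s(x)\,dx$$

*is controlled on $V$ by*

$$h(\eta)=(\kappa_1+\kappa_2L)\int G(\eta,x)\,d|Ds|(x)-\frac{\kappa_2}{2}\int|\nabla G(\eta,x)|^2\,|s(x)|\,dx. \tag{8}$$

**Proof.** Suppose first that $\rho$, $G$, and $s$ are smooth, and restrict $\eta$ to a line with parameter $t$. We multiply (7) by $s$ and integrate by parts. Since $|\ddot\rho|\le\ddot G$, part 2 of Lemma 1 yields

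$$|\ddot F|\le\kappa_1\int\ddot G\,|\nabla s|+\kappa_2\int\operatorname{tr}\mathsf M(G)\,|s|.$$

Next, we apply (7) to $G$ and the function $\frac12|\cdot|^2$, and we multiply by the Lipschitz function $|s|$. Since $\ddot G\geq0$,

$$\begin{aligned}\int\operatorname{tr}\mathsf M(G)\,|s|&=-\int\ddot G\,\nabla G\cdot\nabla|s|-\frac12\,\partial_t^2\int|\nabla G|^2|s|\\&\le L\int\ddot G\,|\nabla s|-\frac12\,\partial_t^2\int|\nabla G|^2|s|.\end{aligned}$$

Together, these inequalities say that $|\ddot F|\le\ddot h$. Hence $h\pm F$ are convex.

We remove the smoothness assumptions in two steps, using that pointwise limits of convex functions are convex. For a general pattern, the mollifications $s_\epsilon$ converge to $s$ in $L^1$, and $|\nabla s_\epsilon|\,dx$ converges weakly to $|Ds|$ [18, Theorem 2.2]. Their supports stay in a compact subset of $\Omega$. Thus $F$ and $h$ converge pointwise.

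For general $\rho$ and $G$, we mollify jointly in $(\eta,x)$ on slightly smaller convex domains. This preserves both hypotheses. Fix any $\eta$. The convex functions $G_\epsilon(\eta,\cdot)$ and $(G_\epsilon+\rho_\epsilon)(\eta,\cdot)$ converge locally uniformly. Their gradients therefore converge wherever the limits are differentiable [20, Theorem 24.5], which is for a.e. $x$. The gradients are also uniformly bounded on the support of $s$. By dominated convergence, $F(\eta)$ and $h(\eta)$ converge. □

**Proposition 2.** *Let $\rho$, $G$, $L$, and $s$ be as in Lemma 2, with $\rho\ge0$. Suppose that, for every $\eta$, we have $|\nabla\rho(\eta,x)|\ge\sigma>0$ for a.e. $x$ with $\rho(\eta,x)>0$. Then*

$$\eta\mapsto\int_{\{x:\ \rho(\eta,x)>0\}}s(x)\,dx$$

*is controlled by the function (8), with $\kappa_1=2/\sigma$ and $\kappa_2=6/\sigma^2$.*

**Proof.** The function $\chi(w)=1-(1-|w|^2/\sigma^2)_+^3$ is $C^2$ and satisfies these two bounds. It vanishes at $0$ and equals $1$ for $|w|\ge\sigma$. Since $\rho(\eta,\cdot)\geq0$, its gradient vanishes at every zero where it exists. Thus, for every $\eta$, we have $\chi(\nabla\rho)=1_{\{\rho>0\}}$ for a.e. $x$, and Lemma 2 applies. □

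### 5.3 DC Form of the Objective Function

It remains to find a function $\rho$ for a given image. The construction below is a case of the mixing lemma [10, Lemma 4.8]. It does not require the hypersurfaces to meet transversally.

**Lemma 3.** *Suppose that the edge set of $E\subset\mathbb R^n$ lies on finitely many DC hypersurfaces. Then there is a DC function $\rho_0\ge0$ such that $E=\{\rho_0>0\}$ up to a null set and $|\nabla\rho_0|\ge1$ a.e. on $E$.*

**Proof.** The $i$th hypersurface is the zero set of the DC function $\psi_i(w+\tau v_i)=\tau-u_i(w)$, where $w\in v_i^\perp$. Clearly $|\nabla\psi_i|\ge1$ a.e. Write $\psi=\min_i|\psi_i|=g_0-h_0$, with $g_0$ and $h_0$ convex.

The set $\{\psi=0\}$ is null, and $1_E$ is a.e. constant on each component of $\{\psi>0\}$. We may therefore assume that $E$ is a union of such components. Then $E$ is open and $\rho_0=\psi1_E$ is continuous.

The function $h_0+\rho_0$ equals $g_0$ on $E$. It is at least $h_0$ everywhere, with equality outside $E$. Hence, at every point, it is touched locally from below by an affine function. A continuous function with this property is convex, so $\rho_0$ is DC and is controlled by $G_0=2h_0+\rho_0$.

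Finally, $\rho_0$ agrees with one of the functions $\pm\psi_i$ at each point of $E$. Two locally Lipschitz functions have the same gradient a.e. on the set where they agree, which gives the gradient bound. □

**Proof of Theorem 1, implication from 1 to 2, and of (5).** We pass to the subgraph $\tilde E=\{(y,z):z<p(y)\}\subset\mathbb R^{n+1}$. Its edge set lies in the union of $J(p)\times\mathbb R$ and the graphs of the $a_j$, and therefore on finitely many DC hypersurfaces. Let $\rho_0$ be given by Lemma 3 for $\tilde E$, and put

$$\tilde\Phi(\eta,x,z)=\big(\Phi(\eta,x),\,z/\mu(\eta)\big),\qquad\rho=\rho_0\circ\tilde\Phi .$$

By Proposition 1, $\rho$ is controlled by some function $G$ on $V\times\Omega\times\mathbb R$.

Choose open convex sets $V'\supset X$ and $\Omega'\supset W$ with compact closures in $V$ and $\Omega$. Let $T>0$ bound $|p_\eta|$ for $\eta\in V'$, and set $\tilde\Omega=\Omega'\times(-T-1,T+1)$. On $V'\times\tilde\Omega$, the function $G$ is bounded and Lipschitz, and $\tilde\Phi$ satisfies (3) for some $\sigma>0$.

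For each $\eta$, preimages of null sets under $\tilde\Phi(\eta,\cdot)$ are null, and the singular values of its Jacobian matrix are a.e. at least $\sigma$. The chain rule therefore holds a.e. and gives $|\nabla_{x,z}\rho|\ge\sigma$ a.e. on $\{\rho(\eta,\cdot)>0\}$. Up to a null set, this set is $\{z<p_\eta(x)\}$. By Proposition 2 in dimension $n+1$, the function

$$\eta\mapsto\iint_{\{z<p_\eta(x)\}}\tilde s(x,z)\,dz\,dx \tag{9}$$

is controlled on $V'$ by the corresponding function $h$ of (8), for every $\tilde s\in BV(\mathbb R^{n+1})$ with compact support in $\tilde\Omega$.

Take $\tilde s(x,z)=s(x)1_{[-T,T]}(z)$. Then (9) equals $f(\eta)+T\int s$, so $h$ controls $f$ on $V'$. Since $X$ is arbitrary, $f$ is locally DC, and hence DC on $V$.

Moreover, $\|s\|_1\le\operatorname{diam}(W)\,\mathrm{TV}(s)$ and $\mathrm{TV}(\tilde s)\le2T\,\mathrm{TV}(s)+2\|s\|_1$. Hence $|f|$ and $|h|$ are bounded on $V'$ by a constant times $\mathrm{TV}(s)$. The convex functions $h$ and $h\pm f$ then have Lipschitz constants of the same order near $X$. This proves (5). □

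The function $G$ can be written down. Suppose that $G_0\pm\rho_0$ are convex and $L_0$-Lipschitz, and that $\Psi+v\cdot\tilde\Phi$ is convex whenever $|v|\le1$. Writing $G_0\pm\rho_0$ as suprema of affine functions shows that $G=G_0\circ\tilde\Phi+L_0\Psi$ controls $\rho$, as in [10]. For affine maps $\Phi=Ax+\beta$ with $\mu=1$, one may take $\Psi=\frac12(\|A\|_F^2+|x|^2)$.

The same proof covers the two distances used in the recognition experiments of [1].

**Corollary 1.** *Let $p$ be a cartoon with DC edges, let $q\in\{1,2\}$, and let $s\in BV\cap L^q$ be supported in a compact box $W\subset\Omega$. Then $\eta\mapsto\int_W|p_\eta-s|^q$ is DC for every DC family of transformations.*

**Proof.** On $V'$, this function differs by a constant from (9) with $\tilde s=1_{W\times[-T,T]}\,\partial_z|z-s(x)|^q$. For $q=2$, it is clear that $\tilde s\in BV$. For $q=1$, this holds because the subgraph of a $BV$ function has locally finite perimeter. □

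## 6 Necessity of DC Edges

Throughout this section, $u_k=p*\phi_k$ is the translation objective of a single atom. Cubes are closed and parallel to the axes.

### 6.1 Jumps of the Image and Creases of the Control Function

A point $y_0$ is a *jump point* of $p$ if, for some unit vector $\nu$, the functions $z\mapsto p(y_0+rz)$ converge in $L^1_{\rm loc}$, as $r\to0$, to

$$p^+1_{\{z\cdot\nu>0\}}+p^-1_{\{z\cdot\nu<0\}}.$$

Its contrast is $|p^+-p^-|$. The next lemma does not assume that $p$ is a cartoon.

**Lemma 4.** *Let $p$ be bounded and measurable, let $c>0$, and let $Q$ be a cube with $[u_k]_Q\le M$ for all $k$. Then the jump points of contrast at least $c$ in the interior of $Q$ lie on at most $8n^{3/2}M/c$ DC hypersurfaces.*

**Proof.** Let $g_k$ be an $M$-Lipschitz function that controls $u_k$ on $Q$. After adding constants and passing to a subsequence, $g_k$ converges uniformly to a convex $M$-Lipschitz function $g$.

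Let $y_0$ be one of the jump points in question. For fixed $z$,

$$\nabla u_k(y_0+2^{-k}z)=\int p\big(y_0+2^{-k}(z-w)\big)\nabla\phi(w)\,dw\ \longrightarrow\ (p^+-p^-)\,\pi^{\frac{n-1}2}e^{-(z\cdot\nu)^2}\nu .$$

Choose a coordinate $l$ with $|\nu_l|\ge n^{-1/2}$, and put $\delta=c/(4\sqrt n)$. We compare $z=0$ with $z=\sqrt n\,e_l$. Since $1-e^{-1}>\frac12$, for all large $k$ we have

$$|\partial_lu_k(y_0+2^{-k}\sqrt n\,e_l)-\partial_lu_k(y_0)|\ge2\delta .$$

Restrict all functions to the line $\tau\mapsto y_0+\tau e_l$. By (6), the right derivative of $g_k$ increases by at least $2\delta$ between $0$ and $2^{-k}\sqrt n$. For fixed small $\tau>0$ and large $k$, convexity then gives

$$\frac{g_k(2\tau)-g_k(\tau)}{\tau}-\frac{g_k(0)-g_k(-\tau)}{\tau}\ge2\delta .$$

Letting $k\to\infty$ and then $\tau\to0$, we obtain $g'_+(0)-g'_-(0)\ge2\delta$. Thus the interval $[g'_-(0),g'_+(0)]\subset[-M,M]$ contains $j\delta$ and $(j+1)\delta$ for some integer $j$.

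We finish as in [11]. Write $y=(y',y_l)$, and define

$$g_{l,j}(y')=\min\{g(y',\tau)-j\delta\tau:\ (y',\tau)\in Q\}.$$

This function is convex and Lipschitz, so it extends to a convex function on $\mathbb R^{n-1}$. At $y'=y_0'$, the minima for $j$ and $j+1$ are both attained at $\tau=y_{0,l}$. Hence $y_0$ lies on the DC hypersurface

$$y_l=\big(g_{l,j}(y')-g_{l,j+1}(y')\big)/\delta .$$

There are $n$ choices of $l$ and at most $2M/\delta$ choices of $j$. □

### 6.2 Density of the Jump Points

An arbitrary Borel set need not have any jump points. We show that the bound on the $u_k$ rules this out.

**Lemma 5.** *Let $p$ be a cartoon with contrast $c$. Suppose that its support is covered by finitely many cubes $Q$ with $\sup_k[u_k]_Q<\infty$. Then the jump points of contrast at least $c$ are dense in $J(p)$.*

**Proof.** Here $C$ denotes constants independent of $k$ and $v$. By (6), the integral of $|\partial_l^2u_k|$ along any segment of $Q$ in direction $e_l$ is at most $2[u_k]_Q$. Hence $\int_Q|\Delta u_k|\le C$, and so $|\langle p,\Delta u_k\rangle|\le C$.

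We have $\hat\phi_k(\omega)=\pi^{n/2}2^{-k}\exp(-4^{-k-1}|\omega|^2)>0$. Plancherel's theorem therefore gives

$$\int_{|\omega|\le2^k}|\omega|^2|\hat p(\omega)|^2d\omega\le C2^k\qquad(k\ge0).$$

For $2^{-k-1}<|v|\le2^{-k}$, we sum over dyadic annuli to obtain

$$\|p(\cdot+v)-p\|_2^2\le C\int\min\{|v|^2|\omega|^2,1\}\,|\hat p|^2\le C\Big(4^{-k}2^k+\sum_{j>k}2^{-j}\Big)\le C|v|.$$

When $|v|<c$, the contrast condition implies $|1_{E_j}(\cdot+v)-1_{E_j}|\le c^{-2}|p(\cdot+v)-p|^2$. Thus $\|1_{E_j}(\cdot+v)-1_{E_j}\|_1\le C|v|$ for small $v$, and every region has finite perimeter.

We now use two standard facts [18, Theorems 3.59 and 4.17]. First, for a set $E$ of finite perimeter, $|D1_E|$ is the restriction of $\mathcal H^{n-1}$ to the reduced boundary. At each point of this boundary, the blow-ups of $E$ converge to a half-space. Second, in a finite partition into such sets, $\mathcal H^{n-1}$-almost every point of a reduced boundary belongs to the reduced boundaries of two regions.

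The edge set of $E_j$ is the support of $D1_{E_j}$. Hence the points shared by two reduced boundaries are dense in $J(p)$. At such a point $y_0$, the two half-spaces are complementary. So $y_0$ is a jump point, with contrast $|a_i(y_0)-a_j(y_0)|\ge c$ by continuity of the shadings. □

**Proof of Theorem 1, implication from 3 to 1, and of the last assertion.** Suppose that $p$ does not have DC edges. We have

$$f_\xi=\sum_{k,b}\xi_{k,b}\,u_k(\cdot+b),\qquad \|u_k\|_\infty\le\pi^{n/2}\|p\|_\infty .$$

Thus $\xi\mapsto f_\xi$ is continuous from $\ell^1$ to the uniform norm. For a cube $Q$ with rational vertices and a positive integer $N$, the set

$$Z_{Q,N}=\{\xi\in\ell^1:[f_\xi]_Q\le N\}$$

is therefore closed, convex, and symmetric.

If $Z_{Q,N}$ had an interior point, it would contain a ball about the origin. We would then have $\sup_{k,b}[u_k]_{Q+b}<\infty$. The interiors of finitely many cubes $Q+b$, $b\in\mathbb Q^n$, cover the support of $p$. By Lemmas 4 and 5, a dense subset of $J(p)$ would lie on finitely many DC hypersurfaces. Their union is closed, so it would contain $J(p)$, a contradiction.

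Hence the union of the countably many sets $Z_{Q,N}$ is meager. This union contains every $\xi$ for which $f_\xi$ is DC on some ball. By Baire's theorem it is not all of $\ell^1$, and statement 3 fails. □

## 7 Solution of the DC Program

### 7.1 The Algorithm

Let $p$ be a cartoon with DC edges, and let $X\subset V$ be a compact box of diameter $D$. Section 5 provides a decomposition $f=g-h$, with $g=h+f$. Both parts are convex and $\Lambda$-Lipschitz near $X$, where $\Lambda\le C\,\mathrm{TV}(s)$. It can be passed to the cutting-plane solver used in [1].

In order to count the evaluations of both convex parts, we use Dudley's construction [16] instead. We minimize $f$. To maximize $|f|$, one runs the method on $f$ and on $-f$.

**Algorithm 1.** Global alignment with tolerance $0<\epsilon\le\Lambda D/2$

1. Set $\lambda=\Lambda/D$. Take a ball of radius $2D$ centered in $X$, and a maximal $2\sqrt{\epsilon/\lambda}$-separated subset $Z$ of this ball.
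2. For each $z\in Z$, find $\tilde\eta_z\in X$ within distance $\epsilon/\Lambda$ of the minimizer $\eta_z$ of $h(\eta)+\frac\lambda2|\eta-z|^2$ on $X$.
3. For each $z\in Z$, find an $\epsilon$-minimizer $\hat\eta_z$ of $g(\eta)-\lambda(z-\tilde\eta_z)\cdot\eta$ on $X$.
4. Return the point $\hat\eta_z$ with the smallest value of $f$.

### 7.2 Computational Cost Analysis

**Proposition 3.** *Algorithm 1 returns a $3\epsilon$-minimizer of $f$ on $X$. For fixed $d$, it can be carried out with*

$$O\big((\Lambda D/\epsilon)^{d/2}\log(\Lambda D/\epsilon)\big)$$

*evaluations of $g$, $h$, and their subgradients.*

**Proof.** Let $\eta^*$ minimize $f$, and let $\zeta^*\in\partial h(\eta^*)$. The point $z^*=\eta^*+\zeta^*/\lambda$ lies in the ball of step 1, so some $z\in Z$ satisfies $|z-z^*|^2\le4\epsilon/\lambda$.

Put $\zeta=\lambda(z-\eta_z)$. By the optimality of $\eta_z$, the affine function $\ell(\eta)=h(\eta_z)+\zeta\cdot(\eta-\eta_z)$ is at most $h$ on $X$. From $4a\cdot b\le|a+b|^2$, we get

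$$h(\eta^*)-\ell(\eta^*)\le(\zeta^*-\zeta)\cdot(\eta^*-\eta_z)\le\tfrac\lambda4|z^*-z|^2\le\epsilon .$$

The slope used in step 3 is within $\epsilon/D$ of $\zeta$. Therefore

$$f(\hat\eta_z)\le(g-\ell)(\hat\eta_z)\le(g-\ell)(\eta^*)+2\epsilon\le f(\eta^*)+3\epsilon .$$

Comparing volumes gives $|Z|\le(1+2\sqrt{\Lambda D/\epsilon})^d$. The convex objectives in steps 2 and 3 vary by $O(\Lambda D)$ on $X$. By strong convexity, an accuracy of $\epsilon^2/(2\Lambda D)$ in value suffices in step 2. The center-of-gravity method reaches a relative accuracy $\epsilon'$ with $O(d\log(1/\epsilon'))$ evaluations [21, Theorem 2.1], which completes the count. □

Up to the logarithm, this gives $\epsilon^{-2}$ evaluations for planar similarities and $\epsilon^{-3}$ for planar affine maps. The net of [6] has order $\epsilon^{-6}$ points. The gain requires the edges of one image to be DC and explicitly described, and it concerns evaluations of integrals rather than running time.

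The auxiliary function $h$ is needed for this gain. Consider translations in $X=[0,1]^n$, with $p=1_{B(b,r)}$ and $s=r^{1-n}1_{B(0,r)}$, where $b\in X$ and $r\le1$. Proposition 2 applies with

$$\rho=(r-|x+\beta-b|)_+,\qquad G=\rho+2|x+\beta-b|,$$

so $\Lambda$ is bounded independently of $b$ and $r$. On the other hand, $f(b)$ is a constant times $r$, and $f$ vanishes outside $B(b,2r)$. Take $\epsilon=f(b)/4$. A deterministic method that sees only $f$ and its derivatives needs order $\epsilon^{-n}$ queries in the worst case to locate the peak. Algorithm 1, applied to $-f$, needs $O(\epsilon^{-n/2}\log(1/\epsilon))$.

## 8 Limits of the DC Property

### 8.1 Aligning a Shape with Itself

The patterns that defeat the DC property in Theorem 1 come from Baire's theorem and may be unbounded. The property can also fail when a binary shape is aligned with itself, even if its boundary is only slightly less regular than $C^2$.

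**Proposition 4.** *There is a bounded star-shaped domain $E\subset\mathbb R^2$, with boundary of class $C^{1,\gamma}$ for every $\gamma<1$, such that $\theta\mapsto\int1_E(x)1_E(R_\theta x)\,dx$ is not DC on any neighborhood of its maximizer $\theta=0$.*

**Proof.** See Appendix A. □

### 8.2 Discussion

An image that is constant on pixels always has DC edges. For such images, the converse concerns the dependence on resolution. Let $p$ be a cartoon without DC edges, supported in the interior of a cube $Q$, and let digitizations $p^{(N)}$ converge to $p$ in $L^1$. Then

$$\sup_k\,[p^{(N)}*\phi_k]_Q\to\infty .$$

Otherwise, lower semicontinuity would bound $[u_k]_Q$ uniformly, and Lemmas 4 and 5 would show that $p$ has DC edges. Thus no choice of decomposition stays bounded under refinement.

Two cases are not settled here. For gray-level images that are not cartoons, Lemma 4 gives a necessary condition but not a characterization. If only bounded patterns are admitted, DC edges remain sufficient and Proposition 4 shows that $C^{1,\gamma}$ edges are not, but we do not determine the exact condition.

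## 9 Conclusions

We have determined the cartoon images for which alignment remains a DC program when the expansion of the pattern is not truncated. They are exactly those whose edges lie on finitely many DC hypersurfaces. For these images, formula (8) decomposes the objective for every pattern of bounded variation and every DC family of transformations, with no dependence on a number of atoms. For all other cartoons, the DC property is generically lost on every open set of translations.

## Appendix A

### A.1 Proof of Proposition 4

In polar coordinates, let $E=\{r^2/2<w(\vartheta)\}$, where $w$ is positive and $2\pi$-periodic. For periodic $v$, put

$$\mathcal D[v](\theta)=\int_0^{2\pi}|v(\vartheta+\theta)-v(\vartheta)|\,d\vartheta .$$

The objective equals $\int\min\{w(\vartheta),w(\vartheta+\theta)\}\,d\vartheta=|E|-\frac12\mathcal D[w](\theta)$. In particular, Theorem 1 shows that $\mathcal D[v]$ is DC whenever $v$ is smooth, since we may add a constant to $v$.

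*Construction.* For $k\ge1$, choose a nonzero smooth function $\psi_k\ge0$ supported in $[4^{-k},2\cdot4^{-k}]$, such that $\psi_k$ and its first two derivatives are bounded by $2^{-k}$. Extend it periodically. Let $m_k=\int_0^{2\pi}\psi_k$, so that $\sum m_k\le1$. Choose $0<\delta_k<4^{-k-1}$ with $\mathcal D[\psi_k]\le m_k/4$ on $[0,\delta_k]$. Set

$$w=1+\sum_kw_k,\qquad w_k=A_k\psi_k\cos(N_k\vartheta),\qquad A_k=N_k^{-2}\log N_k,$$

and write $w_{<k}=\sum_{j<k}w_j$ and $w_{>k}=\sum_{j>k}w_j$. We choose the integers $N_k\geq3$ successively, so large that

- $N_k\delta_k\ge4\pi$, and $A_k\le N_j^{-2}$ for all $j<k$;
- $\int_0^{2\pi}\psi_k|\cos N_k\vartheta|\,d\vartheta\ge m_k/2$, which is possible because the integral tends to $2m_k/\pi$;
- $\delta_km_k\log N_k/(4\pi^2)\ge k+1+2\big[\mathcal D[w_{<k}]\big]_{[0,1]}$.

*Regularity.* We have $w\ge\frac12$, $|w_k'|\le2^{1-k}A_kN_k$, and $|w_k''|\le2^{2-k}A_kN_k^2$. The $\gamma$-Hölder seminorm of $w_k'$ is therefore at most $2^{2-k}N_k^{\gamma-1}\log N_k$. This is summable for every $\gamma<1$, so $w\in C^{1,\gamma}$.

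*Failure of the DC property.* Let $t_k=\pi/N_k$, and define the seminorm

$$S_k(F)=\frac1{t_k}\sum_{i=1}^{\lfloor\delta_k/t_k\rfloor-1}\big|F((i+1)t_k)-2F(it_k)+F((i-1)t_k)\big|.$$

The number of terms lies between $\delta_k/(2t_k)$ and $1/t_k$. The second differences of $F$ are bounded in absolute value by those of any control function, and the latter telescope. Hence

$$S_k(F)\le2[F]_{[0,\delta]}\qquad\text{whenever }\delta\ge\delta_k. \tag{10}$$

The supports of $w_{<k}$, $w_k$, and $w_{>k}$ are more than $\delta_k$ apart. Therefore $\mathcal D[w]=\mathcal D[w_{<k}]+\mathcal D[w_k]+\mathcal D[w_{>k}]$ on $[0,\delta_k]$. The last term takes values in $[0,2N_k^{-2}]$, so $S_k(\mathcal D[w_{>k}])\le4/\pi^2<1$.

For the middle term, note that

$$w_k(\vartheta+it_k)-w_k(\vartheta)=A_k\cos(N_k\vartheta)\big[(-1)^i\psi_k(\vartheta+it_k)-\psi_k(\vartheta)\big].$$

For $it_k\le\delta_k$, it follows that $\mathcal D[w_k](it_k)$ is at least $A_km_k/2$ when $i$ is odd, and at most $A_km_k/4$ when $i$ is even. Each second difference thus has absolute value at least $A_km_k/2$, and

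$$S_k(\mathcal D[w_k])\ge\frac{\delta_km_kA_k}{4t_k^2}=\frac{\delta_km_k\log N_k}{4\pi^2}.$$

Applying (10) to the first term and using the last condition on $N_k$, we obtain $S_k(\mathcal D[w])\ge k$. Since $\delta_k\to0$, (10) now shows that $[\mathcal D[w]]_{[0,\delta]}=\infty$ for every $\delta>0$. □
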